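# Sharp Growth Conditions on the Newton Matrices of a Proximal Decomposition Algorithm for Variational Inequality Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The proximal decomposition algorithm of Han and Lo solves monotone variational inequality problems with linear constraints by a regularized Newton step, a line search and a hyperplane projection. Its convergence theorem admits arbitrary positive semidefinite Newton matrices $G_k$. We show that the theorem fails in this generality, and we determine how fast the matrices may grow. Let the problem be solvable and let $\|G_k\|=O(\gamma_k)$ with $\gamma_k$ nondecreasing. For continuous monotone mappings, convergence is guaranteed if and only if $\gamma_k$ is bounded. For locally $\nu$-Hölder monotone mappings, it is guaranteed if and only if $\sum\gamma_k^{-q}=\infty$, where $q=2+2/\nu$. Symmetry of the matrices and paramonotonicity of the mapping each halve $q$. The counterexamples lie in $R^3$ and persist under every line search that yields a separating hyperplane. We also find the worst-case number of iterations needed to reach residual $\varepsilon$ for smooth monotone mappings with a large Lipschitz constant $L$, with no bound on second derivatives. For fixed parameters and initial distance, it is of order $L^6/\varepsilon^2$ with exact Jacobians, whereas $O(L^2/\varepsilon^2)$ iterations suffice with $G_k=0$.

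**Key words:** Decomposition algorithms, Global convergence, Hyperplane projection, Lower bounds, Monotone mappings, Variational inequality problems

## 1. Introduction

Let $f:R^n\to R^n$ be continuous and monotone. The variational inequality problem VI$(f,S)$ asks for a point $x^*\in S$ with

$$f(x^*)^\top(x-x^*)\ge 0,\quad\forall x\in S.$$

We are concerned with the linearly constrained case

$$S=S_1=\{x\mid Bx=b,\ x\ge0\}\quad\text{or}\quad S=S_2=\{x\mid Bx\ge b,\ x\ge 0\}, \tag{1}$$

where $B\in R^{m\times n}$ and $b\in R^m$.

Han and Lo [7] proposed a decomposition algorithm for this problem in which all constraints are dualized. With $A$ the constraint matrix and $y^k$ the current multiplier, it solves, possibly inexactly, the system

$$(G_k+\mu_kI)d^k=-(f(x^k)-A^\top y^k). \tag{2}$$

It then searches along $d^k$ and projects $(x^k,y^k)$ onto a hyperplane that separates it from the solutions. Theorem 4.3 of [7] asserts global convergence for every choice of positive semidefinite matrices $G_k$. However, its proof passes to the limit in (2), which requires $G_kd^k\to0$ and not only $d^k\to0$. This is harmless for bounded matrices, such as those in the experiments of [7]. It leaves open how much freedom in $G_k$ the method really has.

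The closest earlier method is the inexact Newton method of Solodov and Svaiter [10] for monotone equations, whose analysis assumes bounded matrices. Zhou and Li [12] proved convergence of a variant by using the structure of a modified BFGS update. Dang and Lan [3] gave complexity bounds for extragradient methods under Hölder continuity, with no Newton matrix. We know of no necessary and sufficient growth condition for methods of this kind.

For minimization, the corresponding question is classical. Zoutendijk's analysis [13] of line search methods requires that the squared cosines of the angles between the search directions and the negative gradients have an infinite sum. For trust region methods, Powell [9] allowed the model Hessians to grow linearly, and Toint [11] allowed nondecreasing bounds $\gamma_k$ with $\sum1/\gamma_k=\infty$. More recently, Diouane, Habiboullah and Orban [5] obtained sharp complexity bounds under such growth. These arguments rely on the decrease of an objective function, which VI$(f,S)$ does not have.

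In this paper we answer the question for the algorithm of [7]. Let $\|G_k\|=O(\gamma_k)$ with $\gamma_k$ nondecreasing. For solvable problems with a locally $\nu$-Hölder mapping, convergence is guaranteed exactly when

$$\sum_{k}\gamma_k^{-q}=\infty, \tag{3}$$

with $q$ given in Table 1. For Lipschitz mappings, the four entries correspond to the critical growth rates $k^{1/4}$, $k^{1/2}$, $k^{1/2}$ and $k$. For merely continuous mappings, no unbounded $\gamma_k$ is allowed.

*Table 1.* The exponent $q$ for locally $\nu$-Hölder mappings, $0<\nu\le1$.

| Mapping $f$ | $G_k$ positive semidefinite | $G_k$ also symmetric |
|---|---|---|
| monotone | $2(1+1/\nu)$ | $1+1/\nu$ |
| paramonotone | $1+1/\nu$ | $(1+1/\nu)/2$ |

A better line search does not improve these exponents. For $\nu<1$, they also remain sharp when $G_k$ is required to be the Jacobian $\nabla f(x^k)$. For smooth $L$-Lipschitz mappings the algorithm with exact Jacobians does converge, but it can need a factor of order $L^4$ more iterations than with $G_k=0$. In the worst case, this reverses the trade-off described in Section 6 of [7].

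Section 2 collects the definitions, and Section 3 states the algorithm and estimates the progress of its line search. Section 4 proves the convergence results. Section 5 constructs the counterexamples, Section 6 adapts them to exact Jacobians, and Section 7 concludes.

## 2. Preliminaries

We use the Euclidean norm and the induced matrix norm. A matrix $G$, not necessarily symmetric, is positive semidefinite if $v^\top Gv\ge0$ for all $v$. Positive definiteness is understood in the same way. The projection $P_K$ onto a closed convex set $K$ is nonexpansive and satisfies

$$(v-P_K[v])^\top(P_K[v]-v')\ge0,\quad\forall v'\in K. \tag{4}$$

As in [7], put

$$A=\begin{pmatrix}B\\ I\end{pmatrix},\qquad a=\begin{pmatrix}b\\0\end{pmatrix},$$

and let $Y=R^m\times R^n_+$ if $S=S_1$ and $Y=R^{m+n}_+$ if $S=S_2$. Note that $\|A\|\ge1$. A point $x^*$ solves VI$(f,S)$ if and only if there is $y^*\in Y$ with

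$$f(x^*)=A^\top y^*,\qquad (Ax^*-a)^\top(y-y^*)\ge0,\quad\forall y\in Y. \tag{5}$$

We call such a pair $u^*=(x^*,y^*)$ a solution. The solutions are the zeros of the residual

$$e(u)=\begin{pmatrix}f(x)-A^\top y\\ y-P_Y[y-(Ax-a)]\end{pmatrix},\qquad u=(x,y).$$

DEFINITION 2.1. Write $\Delta(x,x')=(f(x)-f(x'))^\top(x-x')$. The mapping $f$ is

a) monotone if $\Delta\ge0$, and strongly monotone if $f-\tau I$ is monotone for some $\tau>0$;

b) paramonotone if it is monotone and $\Delta(x,x')=0$ implies $f(x)=f(x')$;

c) locally $\nu$-Hölder if, on each bounded set, $\|f(x)-f(x')\|\le L\|x-x'\|^\nu$ for some $L$.

Strictly monotone mappings and gradients of convex functions are paramonotone [8]. Throughout the paper, $f$ is continuous and monotone and a solution exists.

A *modulus* of $f$ on a set is a continuous concave function $\omega$ on $[0,\infty)$ with $\omega(0)=0$ and $\omega(s)\ge s$, such that $\|f(x)-f(x')\|\le\omega(\|x-x'\|)$ on that set. A continuous mapping has a modulus on every closed ball. The inverse $\omega^{-1}$ is convex, so $\omega^{-1}(s)/s$ is nondecreasing.

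The following lemma shows which directions (2) can produce.

LEMMA 2.2. *Let $\mu>0$, and let $R,v$ be nonzero vectors with $\kappa=-R^\top v/(\|R\|\|v\|)>0$. There is a matrix $G$ such that $G-\mu I$ is positive semidefinite, $\|G\|\le3\mu/\kappa$, and the solution $d$ of $(G+\mu I)d=-R$ is a positive multiple of $v$ with $\|d\|\le\kappa\|R\|/(2\mu)$. There is also a symmetric matrix with these properties, with the norm bound replaced by $9\mu/\kappa^2$.*

*Proof.* Let $\|v\|=1$ and write $w=-R-2\mu d$. For $d=\kappa\|R\|v/(2\mu)$ we have $w^\top d=0$ and $\|w\|\le\|R\|$. Take

$$G=\mu I+(wd^\top-dw^\top)/\|d\|^2 .$$

For $d=\kappa\|R\|v/(4\mu)$ we have $w^\top d=\kappa^2\|R\|^2/(8\mu)$ and $\|w\|\le\|R\|$. Take

$$G=\mu I+ww^\top/(w^\top d).$$

In both cases $(G+\mu I)d=2\mu d+w=-R$, and the norm bounds follow. □

## 3. The Decomposition Algorithm

We state the algorithm of [7] with stopping tolerance zero.

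ALGORITHM 3.1.

*Step 0.* Take $u^0\in R^n\times Y$, numbers $\sigma,\beta,\lambda\in(0,1)$, and $\bar\mu\ge\underline\mu:=\|A\|^2/(\lambda(1-\sigma))$. Set $k=0$.

*Step 1.* Take $\mu_k\in[\underline\mu,\bar\mu]$ and a positive semidefinite $G_k$. With $R^k=f(x^k)-A^\top y^k$, find $d^k$ such that

$$\|R^k+(G_k+\mu_kI)d^k\|\le\sigma\|d^k\|. \tag{6}$$

*Step 2.* Let $t_k$ be the largest of $1,\beta,\beta^2,\dots$ for which $\bar x^k=x^k+t_kd^k$ satisfies

$$-(f(\bar x^k)-A^\top y^k)^\top d^k\ge\lambda(1-\sigma)\mu_k\|d^k\|^2. \tag{7}$$

*Step 3.* Put $\bar y^k=P_Y[y^k-(A\bar x^k-a)]$ and $\bar u^k=(\bar x^k,\bar y^k)$. Stop if $\bar u^k=u^k$.

*Step 4.* Put

$$g^k=\begin{pmatrix}f(\bar x^k)-A^\top\bar y^k\\ y^k-\bar y^k\end{pmatrix},\qquad \alpha_k=\frac{(g^k)^\top(u^k-\bar u^k)}{\|g^k\|^2},\qquad u^{k+1}=u^k-\alpha_kg^k.$$

Increase $k$ by one and return to Step 1.

We write

$$w^k=y^k-\bar y^k,\quad \bar R^k=f(\bar x^k)-A^\top y^k,\quad Q_k=-(R^k)^\top d^k,\quad \pi_k=(\bar R^k)^\top(x^k-\bar x^k).$$

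Since $\lambda(1-\sigma)\mu_k\ge\|A\|^2\ge1$, condition (6) gives

$$Q_k\ge(1-\sigma)(d^k)^\top(G_k+\mu_kI)d^k\ge(1-\sigma)\mu_k\|d^k\|^2\ge\|d^k\|^2. \tag{8}$$

Hence $\|d^k\|\le\|R^k\|$, and the right side of (7) is at most $\lambda Q_k$. By continuity, the line search is finite. From (7),

$$\pi_k\ge\|A\|^2t_k\|d^k\|^2\ge\|A\|^2\|x^k-\bar x^k\|^2. \tag{9}$$

If the algorithm stops, then $d^k=0$, $R^k=0$ and $e(u^k)=0$. We therefore consider only infinite runs.

The matrices enter the analysis through the numbers

$$\theta_k=\begin{cases}(1+\|G_k\|)^{-1/2}&\text{if }G_k\text{ is symmetric},\\ (1+\|G_k\|)^{-1}&\text{otherwise}.\end{cases}$$

The letters $c,C$ denote positive constants that depend only on $\sigma,\beta,\lambda,\bar\mu$ and may change from line to line.

LEMMA 3.2. *If $\omega$ is a modulus of $f$ on the segment $[x^k,x^k+d^k]$, then*

$$\pi_k\ge c\,\theta_k\|R^k\|\;\omega^{-1}\big(c\,\theta_k\|R^k\|\big). \tag{10}$$

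*Proof.* We drop the index $k$ and assume $d\neq0$, since otherwise $R=0$. By (6),

$$\|R\|\le2\|(G+\mu I)d\|\le2(\|G\|+\mu)\|d\|. \tag{11}$$

If $G$ is symmetric, then also $\|(G+\mu I)d\|^2\le(\|G\|+\mu)\,d^\top(G+\mu I)d$. Together with (8), these inequalities give $\sqrt Q\ge c\theta\|R\|$ in both cases. It thus suffices to prove

$$\pi\ge\beta\lambda\sqrt Q\;\omega^{-1}\big((1-\lambda)\sqrt Q\big).$$

This is clear if $\pi\ge\lambda Q$, because $\omega^{-1}(s)\le s$. Otherwise there is $t'\le\min\{1,t/\beta\}$ with

$$-(f(x+t'd)-A^\top y)^\top d<\lambda Q.$$

Indeed, we can take $t'=1$ if $t=1$, and the rejected step $t'=t/\beta$ if $t<1$. Subtracting this inequality from $-R^\top d=Q$ gives $\|d\|\,\omega(t\|d\|/\beta)>(1-\lambda)Q$. By (9),

$$\pi\ge t\|d\|^2\ge\beta\|d\|\;\omega^{-1}\big((1-\lambda)Q/\|d\|\big).$$

For fixed $Q$, the right side is nonincreasing in $\|d\|$, and $\|d\|\le\sqrt Q$ by (8). The claim follows. □

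## 4. Global Convergence

Fix a solution $u^*$, and put

$$\varphi_k=(g^k)^\top(u^k-\bar u^k),\qquad \ell_k=\|u^{k+1}-u^k\|,\qquad \Delta_k=\Delta(\bar x^k,x^*).$$

The first lemma is the separation argument of [7], except that we keep the term $\Delta_k$.

LEMMA 4.1. *For all $k$,*

$$\varphi_k\ge\tfrac12\big(\pi_k+\|w^k\|^2\big), \tag{12}$$

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\ell_k^2-2\alpha_k\Delta_k. \tag{13}$$

*Proof.* We have $\varphi_k=\pi_k+(w^k)^\top A(x^k-\bar x^k)+\|w^k\|^2$. By (9), the middle term is at least $-\frac12(\|w^k\|^2+\pi_k)$. This proves (12).

Adding (4) and (5) gives $(w^k-A(\bar x^k-x^*))^\top(\bar y^k-y^*)\ge0$. Since $f(x^*)=A^\top y^*$,

$$(g^k)^\top(\bar u^k-u^*)=\Delta_k+(w^k-A(\bar x^k-x^*))^\top(\bar y^k-y^*)\ge\Delta_k.$$

Now expand $\|u^k-u^*-\alpha_kg^k\|^2$ and use $\alpha_k\varphi_k=\ell_k^2$. □

LEMMA 4.2. *The points $x^k$ and $x^k+d^k$ lie in a fixed closed ball $K$. If $\{u^k\}$ does not converge to a solution, then*

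1. *$\liminf\|R^k\|>0$ and $\sum\pi_k^2<\infty$;*
2. *$\sum\pi_k<\infty$, provided that $f$ is paramonotone.*

*Proof.* By (13), $\{u^k\}$ is bounded. So are $\{R^k\}$, $\{d^k\}$ and $\{g^k\}$. Let $\|g^k\|\le M$. By (12),

$$\pi_k+\|w^k\|^2\le2M\ell_k\le2M^2\alpha_k. \tag{14}$$

Since $\sum\ell_k^2<\infty$, we get $\sum\pi_k^2<\infty$ and $w^k\to0$. By (9), also $\bar x^k-x^k\to0$. Hence the second block of $e(u^k)$ tends to zero. If $\liminf\|R^k\|=0$, then some cluster point is a solution, and (13) applied to that point shows that the whole sequence converges to it. This proves part 1.

For part 2, let $\|R^k\|\ge\rho>0$ for large $k$. The term $\Delta_k$ does not measure the error in the multiplier. We therefore use a cross term, as is customary for damped saddle point dynamics:

$$V_k=(x^k-x^*)^\top A^\top(y^k-y^*).$$

Let $g^k_x=\bar R^k+A^\top w^k$ be the first block of $g^k$. Since $A^\top(y^k-y^*)=f(\bar x^k)-f(x^*)-\bar R^k$,

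$$\begin{aligned}V_{k+1}-V_k={}&\alpha_k\big[(g_x^k)^\top\bar R^k-(w^k)^\top A(x^k-x^*)\big]\\&-\alpha_k(g^k_x)^\top(f(\bar x^k)-f(x^*))+\alpha_k^2(g_x^k)^\top A^\top w^k.\end{aligned}$$

The bracket equals $\|R^k\|^2+o(1)$. By paramonotonicity, $\Delta(\cdot,x^*)$ is bounded away from zero on the compact set $\{x\in K\mid M\|f(x)-f(x^*)\|\ge\rho^2/4\}$. So there is $M'$ with

$$M\|f(\bar x^k)-f(x^*)\|\le\rho^2/4+M'\Delta_k .$$

For large $k$ it follows that

$$V_{k+1}-V_k\ge\tfrac12\rho^2\alpha_k-M'\alpha_k\Delta_k-\|A\|\ell_k^2.$$

The sequence $\{V_k\}$ is bounded, and the last two terms are summable by (13). Thus $\sum\alpha_k<\infty$, and (14) gives part 2. □

We can now prove the positive results. The combination of paramonotonicity with a divergent series of steps goes back to Bruck [1].

THEOREM 4.3. *The sequence $\{u^k\}$ converges to a solution in each of the following cases:*

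1. *$\liminf\|G_k\|<\infty$;*
2. *$f$ is locally $\nu$-Hölder and $\sum\theta_k^{2+2/\nu}=\infty$;*
3. *$f$ is locally $\nu$-Hölder and paramonotone, and $\sum\theta_k^{1+1/\nu}=\infty$.*

*Proof.* Suppose not, and let $\omega$ be a modulus of $f$ on $K$. By Lemmas 3.2 and 4.2, there is $\rho\in(0,1]$ with $\pi_k\ge\rho\theta_k\,\omega^{-1}(\rho\theta_k)$ for large $k$. Since $\pi_k\to0$, we get $\theta_k\to0$, which excludes case 1.

In the other cases take $\omega(s)=s+Ls^\nu$. Then $\omega^{-1}(s)\ge(s/(1+L))^{1/\nu}$ for $s\le1$, so $\theta_k^{1+1/\nu}=O(\pi_k)$. This contradicts Lemma 4.2. □

THEOREM 4.4. *If $f$ is Lipschitz on $R^n$ with constant $L\ge1$, then*

$$\sum_k\theta_k^4\,\|e(u^k)\|^2\le CL^2\|u^0-u^*\|^2. \tag{15}$$

*Proof.* Drop the index $k$. Since $\|A\|^2\le\bar\mu$ and $\|d\|\le\|R\|$,

$$\|e(u)\|\le C(\|R\|+\|w\|),\qquad\|g\|\le C(\|R\|+\|w\|)+Lt\|d\|.$$

By (10) with $\omega(s)=Ls$, we have $\|R\|^2\le CL\theta^{-2}\pi$. By (9), (11) and $1+\|G\|\le\theta^{-2}$,

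$$t\|d\|\|R\|\le C\theta^{-2}\pi,\qquad 2t\|d\|\|w\|\le\pi+\|w\|^2.$$

With (12), these inequalities give $\|e(u)\|\|g\|\le CL\theta^{-2}\varphi$. Hence $\ell=\varphi/\|g\|\ge c\theta^2\|e(u)\|/L$, and summing (13) proves (15). □

Theorem 4.3 includes the critical growth rates themselves. This matters for secant updates [4], whose standard norm estimates have exactly these rates. Let the updates use $\xi^k=x^{k+1}-x^k$ and $f(x^{k+1})-f(x^k)$, and skip an update when a denominator vanishes.

COROLLARY 4.5. *Let $f$ be Lipschitz. Algorithm 3.1 converges to a solution if the matrices are generated by*

1. *Broyden's update followed by Frobenius projection onto the symmetric positive semidefinite matrices;*
2. *Broyden's update followed by Frobenius projection onto the positive semidefinite matrices, when $f$ is paramonotone;*
3. *the BFGS update from a symmetric positive definite $G_0$, when $f$ is the gradient of a convex function.*

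*Proof.* Broyden's update changes $G_k$ only on the unit vector $\xi^k/\|\xi^k\|$, whose new image has norm at most $L$. Projection onto a convex cone does not increase the norm. So $\|G_k\|_F^2\le\|G_0\|_F^2+kL^2$. In case 3, $\|f(x)-f(x')\|^2\le L\Delta(x,x')$, so each update increases the trace by at most $L$. In all three cases the relevant series in Theorem 4.3 dominates a multiple of the harmonic series. □

## 5. Counterexamples

In the examples, $f$ is the product of a slowly varying mapping of a plane and a steep function of a third variable. The matrices turn the search direction almost into the third axis. The steep function then limits every line search to a short step.

Let

$$S=\{x\in R^3\mid x_1+x_2+x_3\ge1,\ x\ge0\},\qquad x^*=(2,2,2)^\top,$$

and write $x=x^*+(p,z)$ with $p\in R^2$ and $z\in R$. Fix $\varepsilon>0$ and a nonincreasing sequence $\eta_k>0$. Let $h$ be an odd continuous function that is concave on $[0,\infty)$ and smooth on $(0,\infty)$, with $\inf_{z>0}h'(z)>0$. Here and below, smooth means $C^\infty$. Put $\zeta_k=h^{-1}(2\varepsilon\eta_k)$, and assume

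$$\eta_0\le\tfrac18,\qquad\zeta_0\le\tfrac14. \tag{16}$$

Both examples have the form

$$f(x)=(T(p),h(z)),\qquad p^0=(1,1)^\top,\quad z^0=\zeta_0 .$$

We also fix a smooth function $\chi$ with $0\le\chi'\le1$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and equals $1$ on $[2,\infty)$.

EXAMPLE 5.1. Assume $\sum(\eta_k\zeta_k)^2\le1/128$. Put

$$a_k=64\eta_k^2\zeta_k^2,\qquad\rho_k=1+2\sum_{j\ge k}a_j,\qquad \phi(r)=\sum_{j\ge1}2^{-j-1}a_j\,\chi(r-\rho_j).$$

Then $\rho_0\le2$ and $\rho_k$ decreases strictly to $1$. The function $\phi$ is smooth, positive on $(1,\infty)$ and constant on $[4,\infty)$. Since $a_k$ is nonincreasing,

$$0\le \phi\le\tfrac14,\qquad 0\le \phi'\le\tfrac14,\qquad 2\phi(\rho_k)\le a_k. \tag{17}$$

With $U$ the rotation of $R^2$ by a right angle, define

$$T(p)=\varepsilon\big(Up+\phi(\|p\|^2)\,p\big).$$

Its Jacobian $\varepsilon(U+\phi I+2\phi'pp^\top)$ is positive semidefinite, has norm at most $4\varepsilon$, and is positive definite for $\|p\|>1$. So $f$ is monotone. The term with $\phi$ is needed only in Section 6.

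EXAMPLE 5.2. Assume $\sum\eta_k\zeta_k\le1/128$. Assume also that either $h$ is linear or $\varepsilon\Lambda(\zeta_0)\le1/128$, where $\Lambda(z)=\int_0^z ds/h(s)$. Put $U=I$ and $T(p)=\varepsilon p$. Then $f$ is the gradient of a strongly convex function.

In both examples $f(x^*)=0$. At $x^k$ we use the direction

$$v^k=\Big(-b_k\frac{Up^k}{\|p^k\|},\,-1\Big),\qquad b_k=\frac{\varepsilon\eta_k-h(z^k)}{\varepsilon\|p^k\|}, \tag{18}$$

for which $-f(x^k)^\top v^k=\varepsilon\eta_k$. We allow any trial point $\bar x^k=x^k+s_kv^k$ that yields a separating hyperplane, and any relaxed projection onto it:

$$\pi_k=f(\bar x^k)^\top(x^k-\bar x^k)>0,\qquad x^{k+1}=x^k-\alpha_kf(\bar x^k),\qquad0<\alpha_k\le\frac{2\pi_k}{\|f(\bar x^k)\|^2}. \tag{19}$$

LEMMA 5.3. *In either example, every sequence generated by (18)–(19) satisfies, for all $k$,*

$$\|p^k\|>1,\qquad\|x^k-x^*\|\le\tfrac32,\qquad0<z^k\le2\zeta_0. \tag{20}$$

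*Moreover, $\bar x^k\in S$, $\varepsilon<\|f(x^k)\|\le2\varepsilon$, and the cosine of the angle between $v^k$ and $-f(x^k)$ lies in $[\eta_k/2,\eta_k]$.*

*Proof.* The bounds (20) hold for $k=0$. Assume that they hold up to $k$. We drop this index and mark the next iterate by $+$.

By concavity, $h(z)\le2h(\zeta_0)\le\varepsilon/2$, so $|b|\le1/2$. Thus $1\le\|v\|^2\le5/4$ and $\varepsilon^2<\|f(x)\|^2\le3\varepsilon^2$. This gives the assertions on the norm and the cosine.

We have $\pi=s\varepsilon\eta-\Delta(\bar x,x)$, so $s>0$. Since $T$ is monotone and $\bar z=z-s$, also $\Delta(\bar x,x)\ge s(h(z)-h(\bar z))$. Therefore

$$\pi\le s\varepsilon\eta,\qquad h(\bar z)>h(z)-\varepsilon\eta. \tag{21}$$

Call the step *near* if $z\le\zeta$, and *far* otherwise. By (21):

- in a near step, $h(\bar z)>-\varepsilon\eta$, and hence $s\le2\zeta$;
- in a far step, $h(\bar z)>h(z)/2>0$, and hence $s<z$. Also $b<0$.

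In both cases $s\le1/2$. So $3/4\le\|\bar p\|\le7/4$ and $|\bar z|\le1/2$, which shows $\bar x\in S$. It also gives $\|f(\bar x)\|\ge3\varepsilon/4$. From (19) and (21),

$$\varepsilon\alpha\le4s\eta\le\tfrac14,\qquad\|x^+-x\|\le\tfrac83s\eta\le\tfrac13s. \tag{22}$$

If $\bar z>0$, then $s<z$, and $2z/3\le z^+<z$. If $\bar z\le0$, the step is near and $z\le z^+\le2\zeta$. Hence $0<z^+\le2\zeta_0$. Since $f(\bar x)^\top(\bar x-x^*)\ge0$, (19) gives $\|x^+-x^*\|\le\|x-x^*\|$. It remains to show $\|p^+\|>1$.

*Example 5.1.* Let $r_k=\|p^k\|^2$. We add the assertion $r_k\ge\rho_k$ to the induction, noting that $r_0=2\ge\rho_0$. We have

$$p^\top U\bar p=sb\|p\|,\qquad p^\top\bar p=r,\qquad\|\bar p\|^2=r+s^2b^2.$$

Using (17) and $s|b|\|p\|\le3/8$, we obtain

$$p^\top T(\bar p)=\varepsilon\big(sb\|p\|+r\phi(r+s^2b^2)\big)\le\varepsilon s\|p\|(b+|b|)+\varepsilon r\phi(r).$$

The first term on the right vanishes in a far step. In a near step it is at most $2\varepsilon s\eta$, because $b\|p\|\le\eta$. By (22) and $r\le9/4$,

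$$r^+\ge r-2\alpha\,p^\top T(\bar p)\ge r-a_k-2\phi(r).$$

The function $r-2\phi(r)$ is nondecreasing. So (17) gives $r^+\ge\rho_k-2a_k=\rho_{k+1}>1$.

*Example 5.2.* Here $\|p^{j+1}-p^j\|\le\frac74\varepsilon\alpha_j$ for $j\le k$. Since $\frac74\cdot\frac{26}{128}<\sqrt2-1$, it suffices to show

$$\varepsilon\sum_{j\le k}\alpha_j\le\tfrac{26}{128}. \tag{23}$$

If $h$ is linear, then (21) gives $s_j<\zeta_j/2$ in every step, and (23) follows from (22).

Otherwise put $W_j=\Lambda(\max\{z^j,\zeta_j/2\})\ge0$. In a far step $z^{j+1}\ge\zeta_j/2$, so

$$W_j-W_{j+1}\ge\frac{z^j-z^{j+1}}{h(z^j)}=\frac{\alpha_jh(\bar z^j)}{h(z^j)}\ge\frac{\alpha_j}2 .$$

In a near step, $z^{j+1}-z^j\le\alpha_j\varepsilon\eta_j$, while $h(\zeta_j/2)\ge\varepsilon\eta_j$ by concavity. As $\zeta_{j+1}\le\zeta_j$, this gives $W_{j+1}\le W_j+\alpha_j$. Summing these inequalities and using (22),

$$\varepsilon\sum_{j\le k}\alpha_j\le2\varepsilon W_0+3\varepsilon\sum_{j\le k,\ \rm near}\alpha_j\le2\varepsilon\Lambda(\zeta_0)+24\sum_j\eta_j\zeta_j\le\tfrac{26}{128}.$$

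This completes the induction. □

Now run Algorithm 3.1 on either example, with $y^0=0$ and any admissible parameters. Choose $G_k$ by Lemma 2.2 for $R=f(x^k)$, $v=v^k$ and $\mu=\mu_k$, and solve (2) exactly. Condition (7) gives $\pi_k>0$, so $\bar x^k\in S$ by Lemma 5.3. Hence $\bar y^k=y^{k+1}=0$, and the iteration is of the form (19). We call this a *model run*. It satisfies

$$\|e(u^k)\|>\varepsilon,\qquad\|G_k\|\le6\bar\mu/\eta_k\quad\big(\text{or }\|G_k\|\le36\bar\mu/\eta_k^2\text{ with }G_k\text{ symmetric}\big). \tag{24}$$

Every cluster point of $\{x^k\}$ is an interior point of $S$ at which $f\ne0$, so none solves VI$(f,S)$.

This leads to the main result.

THEOREM 5.4. *Let $1\le\gamma_0\le\gamma_1\le\cdots$.*

1. *Fix $\nu\in(0,1]$ and an entry $q$ of Table 1. Algorithm 3.1 converges to a solution for all solvable problems and all matrices $\|G_k\|=O(\gamma_k)$ of the corresponding classes if and only if (3) holds.*
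2. *It converges to a solution for all solvable problems with continuous monotone $f$ and all positive semidefinite matrices with $\|G_k\|=O(\gamma_k)$ if and only if $\{\gamma_k\}$ is bounded.*

*When the condition fails, there is a model run in the corresponding classes. In the second row of Table 1 and in part 2, its mapping is the gradient of a strongly convex function. In part 2, its matrices can be taken symmetric.*

*Proof.* Sufficiency follows from Theorem 4.3. For necessity we take $\varepsilon=1$.

In part 1, let $h(z)=z+z^\nu$ for $z\ge0$. Put $\eta_k=\eta/\gamma_k$ for the first column of Table 1 and $\eta_k=\eta/\sqrt{\gamma_k}$ for the second. Then $\zeta_k\le(2\eta_k)^{1/\nu}$. If (3) fails, the series $\sum(\eta_k\zeta_k)^2$ for the first row, or $\sum\eta_k\zeta_k$ for the second, is finite and tends to zero with $\eta$. For $\nu=1$ the function $h$ is linear, and for $\nu<1$ we have $\Lambda(\zeta_0)\le\zeta_0^{1-\nu}/(1-\nu)$. So for small $\eta$, Example 5.1 applies to the first row and Example 5.2 to the second. The mapping is locally $\nu$-Hölder, and (24) gives $\|G_k\|=O(\gamma_k)$.

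In part 2, let $\gamma_k\to\infty$ and $\eta_k=1/(8\sqrt{\gamma_k})$. For $z\ge0$ put

$$h(z)=z+\sqrt z+4\sum_{j\ge0}(\eta_j-\eta_{j+1})\big(1-\exp(-2^{j+16}z)\big).$$

This function has the required properties, and $h(2^{-k-16})\ge2\eta_k$. Hence $\zeta_k\le2^{-k-16}$ and $\Lambda(\zeta_0)\le2\sqrt{\zeta_0}\le1/128$. Example 5.2 applies, with symmetric matrices. □

The mappings above do not depend on the line search, and Lemma 5.3 covers all steps (19). Thus neither an exact line search, nor steps $t_k>1$, nor a relaxation factor in $(0,2]$ removes the failure.

The result can also be read as an angle condition. By Lemma 2.2, directions whose cosines with $-R^k$ are $\kappa_k>0$ are, after scaling, Newton directions with $\theta_k\ge c\kappa_k$. For Lipschitz monotone mappings, Theorem 4.3 then gives convergence when $\sum\kappa_k^4=\infty$, and Lemma 5.3 shows that the power $4$ cannot be lowered. For paramonotone mappings we recover Zoutendijk's power $2$.

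## 6. Exact Jacobians

The natural choice in Step 1 is $G_k=\nabla f(x^k)$. We now modify $f$ near the iterates so that a model run uses exactly these matrices. Prescribing derivatives along a sequence of iterates is the approach of Cartis, Gould and Toint [2] in minimization. Here monotonicity must be preserved, which we do with a standard logarithmic cutoff.

By (20), $f$ is smooth near each iterate of a model run, and $H_k=\nabla f(x^k)$ is positive definite.

LEMMA 6.1. *Consider a model run and any numbers $\delta_k>0$. There are smooth mappings $\psi_k$, supported in disjoint balls about the points $x^k$ of radii at most $\delta_k$, with $\psi_k(x^k)=0$ and Lipschitz constants at most $2\|G_k-H_k\|$, such that for each $N\le\infty$ the mapping $f_N=f+\sum_{k<N}\psi_k$ has the following properties.*

1. *It agrees with $f$ wherever the run evaluates $f$.*
2. *For $k<N$, $\nabla f_N(x^k)=G_k$, and on the $k$th ball $\nabla f_N$ is within $\delta_k$ of the segment $[H_k,G_k]$.*
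3. *It is monotone, and strongly monotone in Example 5.2.*

*Proof.* Let $E$ be the set of points at which the run evaluates $f$. Iteration $j$ contributes finitely many points, all within $\|d^j\|$ of $x^j$. Since $\eta_j\to0$, Lemmas 2.2 and 5.3 give $d^j\to0$. By (13), $\|x^j-x^*\|$ is strictly decreasing. So the iterates are distinct and each is an isolated point of $E$. Take $\varrho_k\le\delta_k$ less than one fifth of the distance from $x^k$ to $E\setminus\{x^k\}$, and $\tau_k\in(0,1]$. Put

$$\psi_k(x)=\chi\Big(\tau_k\ln\frac{\varrho_k}{\|x-x^k\|}\Big)(G_k-H_k)(x-x^k),\qquad\psi_k(x^k)=0.$$

This mapping vanishes for $\|x-x^k\|\ge\varrho_k$ and equals $(G_k-H_k)(x-x^k)$ near $x^k$. Its Jacobian differs from $\chi(\cdot)(G_k-H_k)$ by at most $\tau_k\|G_k-H_k\|$. This proves the Lipschitz bound, part 1 and $\nabla f_N(x^k)=G_k$.

For small $\tau_k$ and $\varrho_k$, the Jacobian of $f+\psi_k$ on the ball of radius $2\varrho_k$ is as close to $[H_k,G_k]$ as we wish. This gives part 2. Since $H_k$ and $G_k$ are positive definite, we can also make that Jacobian positive definite. For finite $N$, the mapping $f_N$ is then monotone near every point. Subdividing segments shows that it is monotone on $R^3$, and so is the pointwise limit $f_\infty$.

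In Example 5.2, there is $\tau>0$ such that $f-2\tau I$ is monotone and all $G_k-2\tau I$ are positive semidefinite. The same argument applies to $f_N-\tau I$. □

THEOREM 6.2. *For $\nu<1$, part 1 of Theorem 5.4 remains true if only runs with $G_k=\nabla f(x^k)$ are considered, and so does part 2. Moreover, there is an everywhere differentiable, strongly monotone mapping on $R^3$ for which Algorithm 3.1 with $G_k=\nabla f(x^k)$ converges to a point that is not a solution.*

*Proof.* Apply Lemma 6.1 to the model runs of Theorem 5.4. We have

$$\|\psi_k(x)-\psi_k(x')\|\le2\|G_k-H_k\|\min\{\|x-x'\|,2\delta_k\}\le2^{-k}\|x-x'\|^\nu$$

if $\nu<1$ and $\delta_k$ is small. For part 2, use this estimate with $\nu=1/2$. Then $f_\infty$ belongs to the required class, and the model run is a run for $f_\infty$ with exact Jacobians.

For the last assertion, take Example 5.2 with $\varepsilon=1$, $h(z)=z$ and $\eta_k=2^{-k-5}$, so that $f(x)=x-x^*$. Since $s_k<\zeta_k/2=\eta_k$, (22) shows that $x^k$ converges to a point $x^\infty$. This point differs from every iterate. Choose

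$$\delta_k\le\tfrac12\|x^k-x^\infty\|,\qquad 2\|G_k-H_k\|\,\delta_k\le\|x^k-x^\infty\|^2.$$

The balls accumulate only at $x^\infty$, so $f_\infty$ is smooth elsewhere. Also $\|f_\infty(x)-f(x)\|\le4\|x-x^\infty\|^2$, so $f_\infty$ is differentiable at $x^\infty$. □

If $f$ is continuously differentiable, its Jacobians are bounded along the run, and Theorem 4.3 gives convergence. The next theorem shows how slow that convergence can be.

THEOREM 6.3. *Let $N(\varepsilon)$ be the first $k$ with $\|e(u^k)\|\le\varepsilon$.*

1. *Let $f$ be differentiable, monotone and Lipschitz with constant $L\ge1$, and let $D=\|u^0-u^*\|$. Then $N(\varepsilon)\le CL^6D^2/\varepsilon^2$ for $G_k=\nabla f(x^k)$, and $N(\varepsilon)\le CL^2D^2/\varepsilon^2$ for $G_k=0$.*
2. *Let $S$ be as in Section 5, fix any admissible parameters, and let $L\ge96\bar\mu$ and $0<\varepsilon\le L/8$. There are a smooth monotone $L$-Lipschitz mapping and a starting point with $D\le3/2$ for which the algorithm, with $G_k=\nabla f(x^k)$ and (2) solved exactly, has*

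$$N(\varepsilon)\ge10^{-8}\,\frac{L^6}{\bar\mu^4\varepsilon^2}.$$

*Proof.* Part 1 follows from (15), since $\theta_k\ge1/(2L)$ in the first case and $\theta_k=1$ in the second.

For part 2, put

$$h(z)=Lz/2,\qquad \eta=12\bar\mu/L\le\tfrac18,\qquad \zeta=4\varepsilon\eta/L\le\tfrac1{16}.$$

Let $X=1/(128\eta^2\zeta^2)\ge128$ and $N=\lfloor X\rfloor-1$. Take $\eta_k=\eta$ for $k<N$ and $\eta_k=2^{N-1-k}\eta$ for $k\ge N$. Then

$$\sum_k(\eta_k\zeta_k)^2\le(N+1)\eta^2\zeta^2\le\tfrac1{128},$$

so Example 5.1 applies. Its mapping is smooth with $\|\nabla f\|\le L/2$, and (24) gives $\|G_k\|\le L/2$ for $k<N$.

By Lemma 6.1 with $\delta_k\le L/2$, the mapping $f_N$ is smooth, monotone and $L$-Lipschitz. We take the balls small enough to exclude $x^*$, so that $(x^*,0)$ remains a solution. The run for $f_N$ with exact Jacobians agrees with the model run up to $u^N$. Since $\eta\zeta=576\bar\mu^2\varepsilon/L^3$,

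$$N(\varepsilon)>N\ge\frac X2=\frac{L^6}{256\cdot576^2\,\bar\mu^4\varepsilon^2}\ge10^{-8}\frac{L^6}{\bar\mu^4\varepsilon^2}.\qquad\square$$

The construction in part 2 does not need the lower bound $\underline\mu$ on $\mu_k$. It therefore also applies to the method of [10] for unconstrained equations when the regularization vanishes with the residual. For instance, if $\mu_k=\|f(x^k)\|^{1/2}$, then Lemma 5.3 allows $\bar\mu=\sqrt{2\varepsilon}$. For small $\varepsilon$, that method with exact Jacobians thus needs at least a constant times $\varepsilon^{-4}$ iterations on some smooth, monotone, $1$-Lipschitz equation in $R^3$.

## 7. Concluding remarks

We have determined, among nondecreasing growth bounds, exactly which ones guarantee convergence of the algorithm of Han and Lo. Under continuity and monotonicity alone, their theorem needs a boundedness assumption on the matrices, and a bounded subsequence is enough. Hölder continuity permits polynomial growth, with the exponents of Table 1.

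The mapping in Theorem 6.3 has very large second derivatives, so the order $L^6/\varepsilon^2$ need not be sharp when the Lipschitz constant of $\nabla f$ is also bounded. Also, the growth estimate for the nonsymmetric Broyden update in Corollary 4.5 exceeds the critical rate $k^{1/4}$. We do not know whether that update can fail on a Lipschitz monotone mapping that is not paramonotone.
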